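# A Short Proof of Universality for Euclidean-Invariant Label Distributions in the Anisotropic Grand-Canonical Lattice Model

Claude

*Autonomous unpublished manuscript*

## Abstract

Molecules that interact only with their neighbors can be programmed to display complex random patterns. A theorem of Chalk and Winfree makes this precise: on a finite periodic cubic lattice, with no limit on the number of species or the strength of interactions, the anisotropic grand-canonical model approximates every label distribution that is invariant under lattice translations and rotations. We give a short, self-contained proof. The species types are the label patterns themselves. Each molecule proposes a pattern for the whole lattice, read from its own position and orientation, and neighbors are penalized for disagreeing. The proof uses no equivalence classes, representatives, position indices, or leader molecules. Symmetric patterns, which the original proof miscounts, need no separate treatment. We also shorten the proof of the companion theorem, for isotropic molecules inside a fixed boundary of distinct species, by replacing an induction over shells with one observation about straight lines.

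**Keywords and phrases** universality, molecular programming, lattice models, Potts model

## 1 Introduction

Cells organize their contents in space, partly by letting molecules condense through mutual attraction [2]. A molecular programmer would like to know how much organization such interactions can encode. The *Boltzmann liquids* framework [3] poses this question in the language of Boltzmann machines [1]: interaction energies act as weights, and the equilibrium distribution of molecular arrangements is the output. Boltzmann machines with enough hidden units can approximate any distribution on their visible units [8], and one may ask for a molecular counterpart.

Chalk and Winfree [4] supplied it. They show that universality fails when the species at every position is observed. If instead only a *label* of each species is observed, such as a fluorescent color, then many species can share a label and serve as hidden states. Their main theorem [4, Theorem 5] says that anisotropic molecules exchanging with a reservoir can approximate every translation- and rotation-invariant label distribution on a finite periodic cubic lattice. A companion result [4, Theorem 6] treats isotropic molecules and arbitrary targets, given a fixed boundary of distinct species.

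The proof in [4] is the only earlier one we know. It sorts label patterns into classes under rigid motions and elects a representative of each class. It then builds each representative from position-indexed species and stores its probability in one leader species. Finally it must count the rigid motions of each assembly that display a given pattern. The count is stated to be one, but it equals the number of symmetries of the pattern, so the leader energies need a further correction (Appendix A).

In this paper, we remove all of these steps by changing the species. A molecule's type is a picture of the entire lattice as seen by that molecule, and the only interaction checks that neighboring pictures agree. For any pattern, position, and orientation, exactly one picture is right. Every pattern in the target's support therefore has the same number of realizations, whatever its symmetries, and the theorem follows. Using whole patterns as local states is an old device in symbolic dynamics [9] and distributed computing [6]. Our contribution is to put those patterns in each molecule's own frame of reference, where they make both the model's symmetry constraints and the count immediate. For the isotropic theorem we keep the species and interactions of [4] and shorten the analysis. Neither proof relies on any cited result.

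## 2 Lattice Models of Pairwise Interactions

### 2.1 Model assumptions

We use the two grand-canonical models of [4]. Each position holds one molecule from a finite set $M$ of species. A reservoir supplies molecules, so their counts are unconstrained. Two positions are *neighbors* if they differ by an element of $\Delta=\{u\in\mathbb{Z}^3:\|u\|_1=1\}$. Energies are measured in units of $kT$, and logarithms are natural.

### 2.2 Model formalization

A *configuration* on the set of positions $V$ is a map $\sigma:V\to M$, and $\Omega$ is the set of configurations. Given an energy function $G$, the *weight* of $\sigma$ is $e^{-G(\sigma)}$, and its equilibrium probability is

$$P(\sigma)=\frac{e^{-G(\sigma)}}{Z},\qquad Z=\sum_{\sigma'\in\Omega}e^{-G(\sigma')}.$$

#### 2.2.1 Isotropic model with a boundary condition

Here $V=\{0,\dots,L-1\}^3$ sits inside $V^{+2}=\{-1,\dots,L\}^3$. Each position of the *boundary* $V^{+2}\setminus V$ permanently holds its own boundary species, which extends every configuration to $V^{+2}$. The parameters are real interaction energies $G_{i,j}=G_{j,i}$ and per-molecule energies $G_i$, and

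$$G(\sigma)=\sum_{\substack{\{p,q\}\subseteq V^{+2}\\ \text{neighbors}}}G_{\sigma(p),\sigma(q)}+\sum_{p\in V^{+2}}G_{\sigma(p)}.$$

#### 2.2.2 Anisotropic model

Here $V=(\mathbb{Z}/L\mathbb{Z})^3$ is periodic. A species is a pair $(a,o)$ consisting of a *type* $a\in M_{\text{type}}$ and an *orientation* $o\in SO(3,\mathbb{Z})$, the group of 24 rotations of a cube. All such pairs belong to $M$. The energy is

$$G(\sigma)=\frac12\sum_{p\in V}\sum_{u\in\Delta}G^{u}_{\sigma(p),\sigma(p+u)}+\sum_{p\in V}G_{\sigma(p)}.$$

The parameters may be any real numbers that satisfy, for every rotation $R\in SO(3,\mathbb{Z})$,

$$G_{(a,o)}=G_a,\qquad G^{u}_{(a,o),(b,o')}=G^{-u}_{(b,o'),(a,o)}=G^{Ru}_{(a,Ro),(b,Ro')}.\tag{1}$$

## 3 Agreement Between Neighbors Yields Label Universality

Let $K$ be a finite set of labels. A *labeling* is a map $\mathcal{K}:M\to K$, which in the anisotropic model must not depend on orientation. A *pattern*, or label configuration, is a map $\beta:V\to K$. A configuration $\sigma$ *displays* the pattern $\mathcal{K}\circ\sigma$, and $P_{\mathcal{K}}(\beta)$ denotes the probability that $\beta$ is displayed. For a target distribution $Q$ on patterns, write

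$$S=\{\beta:Q(\beta)>0\},\qquad D_{\mathrm{KL}}(Q\|P_{\mathcal{K}})=\sum_{\beta\in S}Q(\beta)\log\frac{Q(\beta)}{P_{\mathcal{K}}(\beta)}.$$

On the periodic lattice, translations and rotations act on patterns by

$$(\tau_d\beta)(p)=\beta(p-d),\qquad (R\beta)(p)=\beta(R^{-1}p).$$

These actions satisfy $R\tau_d=\tau_{Rd}R$. The target $Q$ is *Euclidean invariant* if $Q(\tau_d\beta)=Q(R\beta)=Q(\beta)$ for all $d$, $R$, and $\beta$.

▶ **Definition 1** (following [4]). *A model is* universal *for a class of label distributions if, for every $L\ge1$, every finite $K$, every target $Q$ in the class, and every $\varepsilon>0$, some choice of species, parameters, and labeling gives $D_{\mathrm{KL}}(Q\|P_{\mathcal{K}})<\varepsilon$.*

As in [4], each of our interaction energies is either $0$ or a *penalty* $\Lambda>0$, and nothing else depends on $\Lambda$. A configuration is *penalty-free* if none of its neighboring pairs pays the penalty. Both proofs end with the following standard limit.

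▶ **Lemma 2.** *Suppose there is a constant $c>0$ such that, for every pattern $\beta$, the penalty-free configurations displaying $\beta$ have total weight $c\,Q(\beta)$. Then $D_{\mathrm{KL}}(Q\|P_{\mathcal{K}})\to0$ as $\Lambda\to\infty$.*

**Proof.** There are finitely many other configurations, and their weights tend to $0$. Hence $Z\to c$ and $P_{\mathcal{K}}(\beta)\to Q(\beta)$, so each of the finitely many terms of the divergence tends to $0$. ◀

### 3.1 Universality in the anisotropic grand-canonical model

▶ **Theorem 3** ([4, Theorem 5]). *The anisotropic grand-canonical model on the periodic cubic lattice is universal for Euclidean-invariant label distributions.*

**Proof.** Let the types be the patterns in the support, $M_{\text{type}}=S$, and set

$$\mathcal{K}(a,o)=a(0),\qquad G_a=-\frac{\log Q(a)}{|V|},\qquad G^{u}_{(a,o),(b,o')}=\begin{cases}0&\text{if } oa=\tau_u\,o'b,\\ \Lambda&\text{otherwise.}\end{cases}$$

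Applying $\tau_{-u}$ or $R$ to the equation $oa=\tau_u\,o'b$ gives the equivalent equations $o'b=\tau_{-u}\,oa$ and $Roa=\tau_{Ru}\,Ro'b$. So the parameters satisfy (1).

Say that a molecule $(a,o)$ at position $p$ *proposes* the pattern $\tau_p\,oa$, which lies in $S$ by invariance. Applying $\tau_p$ to the same equation shows that neighbors at $p$ and $p+u$ avoid the penalty exactly when their proposals agree. The lattice is connected, so a configuration is penalty-free exactly when all its molecules propose the same $\beta\in S$.

To propose a given $\beta\in S$ from position $p$, a molecule may take any of the 24 orientations $o$, and its type must then be

$$a=o^{-1}\tau_{-p}\,\beta .$$

This type has label $a(0)=\beta(p)$, and $Q(a)=Q(\beta)>0$ by invariance. Thus exactly $24^{|V|}$ configurations unanimously propose $\beta$. Each of them displays $\beta$ and has weight $\big(Q(\beta)^{1/|V|}\big)^{|V|}=Q(\beta)$. Lemma 2 applies with $c=24^{|V|}$. ◀

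### 3.2 Universality in the isotropic grand-canonical model with a fixed boundary

An isotropic molecule cannot tell on which side a neighbor lies. Following [4], we give each species an address and let the boundary hold the addresses in place.

▶ **Theorem 4** ([4, Theorem 6]). *The isotropic grand-canonical model with the boundary condition of Section 2.2.1 is universal for all label distributions.*

**Proof.** For each $\beta\in S$ and $q\in V$, include a species $(\beta,q)$ with *address* $q$, label $\beta(q)$, and per-molecule energy $-\log Q(\beta)/|V|$. Give each boundary species its fixed position as its address, any label, and per-molecule energy $0$. Two species have interaction energy $0$ if their addresses are neighbors and, when neither is a boundary species, their patterns $\beta$ agree. All other pairs have energy $\Lambda$.

In a penalty-free configuration, read the addresses along the row of positions from $(-1,y,z)$ to $(L,y,z)$, where $0\le y,z<L$. They form a walk of $L+1$ unit steps from $(-1,y,z)$ to $(L,y,z)$, and the only such walk is the straight one. So every molecule sits at its address. Since $V$ is connected, the molecules in $V$ also share one pattern $\beta\in S$, and the configuration is $p\mapsto(\beta,p)$.

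Conversely, for each $\beta\in S$ this configuration is penalty-free, displays $\beta$, and has weight $Q(\beta)$. Lemma 2 applies with $c=1$. ◀

## 4 Discussion

The construction in Theorem 3 is a Potts model in other coordinates. At each position $p$, the map $(a,o)\mapsto(x_p,o)$ with $x_p=\tau_p\,oa$ is a bijection of $S\times SO(3,\mathbb{Z})$. In the new coordinates, the energy is $\Lambda$ for each pair of neighbors with $x_p\ne x_q$, plus a field term $-\log Q(x_p)/|V|$ at each position. The orientations have dropped out. Universality thus comes from the fact that a strongly coupled ferromagnet on a finite connected graph is unanimous with high probability.

The shorter proof costs at most a constant factor in species. It uses $|S|\le|K|^{|V|}$ types. The construction in [4] uses $|V|$ types for each class of patterns in $S$, and a class has at most $24|V|$ members, so we use at most 24 times as many. The explicit error bound of [4] also carries over. Our per-molecule energies are nonnegative and $c\ge1$, so $Z\le c+|\Omega|e^{-\Lambda}$ and $P_{\mathcal{K}}(\beta)\ge c\,Q(\beta)/Z$ give

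$$D_{\mathrm{KL}}(Q\|P_{\mathcal{K}})\le\log\big(1+|\Omega|e^{-\Lambda}\big).$$

Like the original, the construction is a lookup table with strong interactions. It does not address the questions in [4] about few species or liquid-like energies.

Several earlier ideas are close to ours. The *higher block presentation* of symbolic dynamics [9, Section 1.4] replaces each symbol by a window of the configuration and requires overlapping windows to agree. Our window is the whole lattice, and it turns with the molecule. In *proof labeling schemes* [6, 5], a network can certify a global property by giving each node a description of the whole network and having neighbors compare copies. Künsch, Geman, and Kehagias [7] proved that functions of nearest-neighbor Markov random fields are dense among essentially all finite-state stationary lattice fields. That is an infinite-lattice relative of label universality, without the constraint of rotatable molecules. Finally, Lemma 2 is a form of the closing estimate in [4]. It is also an instance of the principle that a low-energy encoding with constant degeneracy approximately preserves Boltzmann distributions, as used for universal spin models [10, Section 2.2]. In Theorem 3, the choice of types is what makes the degeneracy constant.

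## References

1. David H. Ackley, Geoffrey E. Hinton, and Terrence J. Sejnowski. A learning algorithm for Boltzmann machines. *Cognitive Science*, 9(1):147–169, 1985.
2. Clifford P. Brangwynne et al. Germline P granules are liquid droplets that localize by controlled dissolution/condensation. *Science*, 324(5935):1729–1732, 2009.
3. Cameron Chalk, Salvador Buse, Krishna Shrinivas, Arvind Murugan, and Erik Winfree. Learning and inference in a lattice model of multicomponent condensates. In *30th International Conference on DNA Computing and Molecular Programming (DNA 30)*, 2024. doi:10.4230/LIPIcs.DNA.30.5.
4. Cameron Chalk and Erik Winfree. Universal spatial distribution approximation in equilibrium lattice models with local pairwise interactions. In *32nd International Conference on DNA Computing and Molecular Programming (DNA 32)*, LIPIcs 387, 2026. doi:10.4230/LIPIcs.DNA.32.11.
5. Laurent Feuilloley. Introduction to local certification. *Discrete Mathematics and Theoretical Computer Science*, 23(3), article 9, 2021.
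6. Amos Korman, Shay Kutten, and David Peleg. Proof labeling schemes. *Distributed Computing*, 22(4):215–233, 2010. doi:10.1007/s00446-010-0095-3.
7. Hans Künsch, Stuart Geman, and Athanasios Kehagias. Hidden Markov random fields. *Annals of Applied Probability*, 5(3):577–602, 1995. doi:10.1214/aoap/1177004696.
8. Nicolas Le Roux and Yoshua Bengio. Representational power of restricted Boltzmann machines and deep belief networks. *Neural Computation*, 20(6):1631–1649, 2008.
9. Douglas Lind and Brian Marcus. *An Introduction to Symbolic Dynamics and Coding*. Cambridge University Press, 1995.
10. Tobias Reinhart and Gemma De les Coves. Going deep, reaching further: What can Boltzmann machines efficiently represent? *arXiv preprint arXiv:2610.39731*, 2026.

## A Appendix: Symmetric patterns in the original construction

This appendix supports the comparison made in the Introduction and is not used in our proofs.

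For each class $C\subseteq S$ of patterns under translations and rotations, the proof of [4, Theorem 5] builds one assembly that displays a representative $\beta^*$ and has weight $Q(\beta^*)$. We take the interactions left unspecified there, between differently oriented molecules, to be $\Lambda$. The penalty-free configurations for $C$ are then the images of this assembly under the $24|V|$ rigid motions. These images are all distinct, because the leader's position and orientation determine the motion.

Each $\beta\in C$ is displayed by $s(\beta)=24|V|/|C|$ of these images, where $s(\beta)$ is the number of motions that fix $\beta$. The proof in [4] takes this number to be one. As $\Lambda\to\infty$, the probability of $\beta$ in fact becomes proportional to $s(\beta)Q(\beta)$.

For example, let $L=4$ and $K=\{\text{yellow},\text{blue}\}$. Let $Q$ give probability $1/2$ to the all-yellow pattern and $1/4$ to each of the two checkerboards. This target is Euclidean invariant, and its support consists of two classes. Each class has $24|V|$ penalty-free configurations, of weight $1/2$ for the first class and $1/4$ for the second. The probability of the all-yellow pattern therefore tends to $2/3$ instead of $1/2$.

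The original construction can be repaired by giving the leader the energy $-\log\big(Q(\beta^*)/s(\beta^*)\big)$. Theorem 3 needs no such correction, since its count is $24^{|V|}$ for every pattern in $S$.
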